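# Relative Approximation and the Zero Problem for Time-Bounded Timed Games with Non-Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Value problem for time-bounded weighted timed games is undecidable, but the value can be computed up to any additive error. Such a guarantee says little about small values, and it cannot certify that a value is zero.

We prove that, for turn-based time-bounded games with non-negative weights, the value can be computed up to any *relative* error in exponential time. Deciding whether the value of such a game is zero is ExpTime-complete. Positive values can be doubly exponentially small, but no smaller. If one negative weight is allowed, neither problem has an algorithm.

## 1 Introduction

A weighted timed game (WTG) [2, 3] is played on a timed automaton [1] in which both waiting and taking transitions have a cost. Player Min wants to reach a goal cheaply, and player Max opposes her. The value is the infimum of the costs that Min can guarantee.

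The Value problem asks whether the value is at most a given threshold. It is decidable with one clock [13]. Bouyer, Jaziri and Markey [4] proved it undecidable in general. Guilmant, Ouaknine, Vialard and Wuttke [8] showed that two clocks, non-negative weights and bounded time already suffice for undecidability.

Attention has therefore moved to approximation. This is impossible for arbitrary WTGs [7], but possible for almost-divergent ones [4, 5]. Recently, Vialard and Ouaknine [14] gave a 4-ExpTime algorithm for time-bounded WTGs.

All these algorithms have an *additive* error. Suppose that the cost is the time spent in an unsafe mode. One would first ask whether this time can be made arbitrarily small and, if not, what its order of magnitude is. No additive precision fixed in advance answers either question. We therefore ask: **can the value of a time-bounded game be approximated within a factor?** An algorithm for any factor must decide whether the value is exactly zero, which is a case of the Value problem. To our knowledge, neither question has been studied.

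For non-negative weights the answer is yes, with any number of clocks. Below, $|\mathcal G|$ is the size of the game, $d\ge1$ its number of clocks, $T\ge1$ a time bound given with it, and $W\ge 1$ a bound on its weights. Numbers are written in binary.

**Theorem 1 (Relative approximation).** *Given a time-bounded WTG $\mathcal G$ with non-negative weights and a rational $0<\epsilon<1$, one can compute $U\in\mathbb Q\cup\{+\infty\}$ such that*
$$(1-\epsilon)\,\mathsf{Val}(\mathcal G)\le U\le \mathsf{Val}(\mathcal G)$$
*in time $(|\mathcal G|\,TW/\epsilon)^{O(d^4)}$.*

For fixed $d$, with $T$ and $W$ in unary, this is a fully polynomial-time approximation scheme.

**Theorem 2 (Gap above zero).** *The value of a time-bounded WTG with non-negative weights is either $0$ or at least $(|\mathcal G|\,T)^{-O(d^4T)}$. For every $T\ge1$ there is such a game with four clocks, size $O(1+\log T)$, time bound $T+1$ and value $2^{-T}$.*

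**Theorem 3 (Zero problem).** *Deciding whether a time-bounded WTG with non-negative weights has value $0$ is ExpTime-complete. It is ExpTime-hard already with two clocks, and undecidable if one transition may have a negative weight.*

**Structure of the article.** Section 2 recasts a time-bounded game as a sequence of phases, in each of which the players cut one interval into pieces. Section 3 shows that the value is monotone in the lengths of these intervals and scales well with them. Section 4 approximates a phase by a finite game whose size does not depend on how small the value is, and derives the three theorems.

Phases play the role of the up-driven components of [14]. We also borrow the rounding of delays from [9, 4, 5], and the geometric rounding of states from classical approximation schemes [15]. The main new ingredient is the catch-up strategy of Lemma 14.

## 2 Definitions

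### 2.1 Weighted timed games

A (turn-based) **WTG** $\mathcal G$ has finitely many clocks, locations and transitions. Each location belongs to Min or to Max, and some locations are goals. A transition has a guard and a set of clocks to reset. A guard is a conjunction of constraints $x\bowtie c$ with $c\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. A function $w$ gives weights to locations and transitions. **Weights are natural numbers unless stated otherwise.**

Play starts in a location $\ell_0$ with all clocks at $0$. In location $\ell$, the owner picks a delay $\delta\ge0$ and a transition $t$ whose guard holds after this delay. The move costs $\delta\,w(\ell)+w(t)$. We assume that some move is available in every reachable non-goal configuration.

A play that reaches a goal stops, and its weight is the sum of its costs. Infinite plays have weight $+\infty$. The **value** $\mathsf{Val}(\mathcal G)$ is the infimum, over strategies of Min, of the supremum of the weights of the plays consistent with the strategy. The game has **time bound** $T\in\mathbb N$ if no run from the initial configuration lasts longer than $T$.

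Two examples show the difficulties. Weights that are not mentioned are $0$.

**Example 4 (Value zero, not attained).** Let $\ell_0,\ell_2$ belong to Min and $\ell_1$ to Max, with $w(\ell_2)=1$ and transitions
$$\ell_0\xrightarrow{x\le1;\ u:=0}\ell_1,\qquad \ell_1\xrightarrow{u=0;\ y:=0}\ell_0,\qquad \ell_0\xrightarrow{x=1,\ y=0}\text{goal},\qquad \ell_1\xrightarrow{y=1}\ell_2\xrightarrow{u=1}\text{goal}.$$
Min must let one time unit pass in instalments. After each instalment, Max may end the game and charge her its length. The time bound is $2$ and the value is $0$.

However, Min cannot guarantee less than $1/j$ if she has at most $j$ moves, or if delays must be multiples of $1/j$. Hence neither value iteration nor plain sampling achieves any relative error. This is a timed analogue of limit-sure winning [6].

**Example 5 (Value $2^{-T}$).** Take a clock $t$ and three further clocks. For each ordering $(u,v,y)$ of those three, add the transitions below. Locations $D_v$ have weight $1$, and play starts in some $B_{uv}$.

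| Source | Owner | Guard | Reset | Target |
|---|---|---|---|---|
| $B_{uv}$ | Max | $v\le1$ | $y$ | $C_{uv}$ |
| $C_{uv}$ | Min | $v=1$ | $v$ | $A_{uy}$ or $A_{yv}$ |
| $A_{uv}$ | Min | $u=1,\ t<T$ | $u$ | $B_{uv}$ |
| $A_{uv}$ | Min | $u=1$ | | $D_v$ |
| $D_v$ | Min | $v=1$ | | goal |

Round $j=0,1,\dots$ enters $B_{uv}$ at a time $j+\alpha$, and $v$ reaches $1$ at a time $j+\beta$, where $[\alpha,\beta]\subseteq[0,1]$. Initially $[\alpha,\beta]=[0,1]$. Max splits this interval and Min keeps one part. She then either pays its length or starts another round.

There are at most $T$ rounds, and Min can insist on $T$ rounds unless the interval has shrunk to $\{1\}$. Max can always bisect, and Min can always keep the shorter part. So the value is $2^{-T}$, and $T+1$ is a time bound.

### 2.2 Min-cost reachability games

A **min-cost reachability game** is a finite game graph with weights on its edges and the same objective. With non-negative rational weights, its value is computable in polynomial time and, when finite, is the weight of some play [12].

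### 2.3 Sweep games

We replace clock values by the lengths of the intervals between the instants at which clocks take integer values. For a vector $g$, let $|g|$ be the sum of the absolute values of its entries. Inequalities and scalar functions apply to vectors entrywise, and $y^+=\max(y,0)$.

**Definition 6.** A **sweep game** has $n$ states. A configuration is a pair $(q,g)$ with $g=(x,b,f)\ge0$ and $|g|\le1$. Here $x$ is a vector of *frozen lengths*, $b$ is a vector of *pieces*, and the number $f$ is the *front*. The dimensions of $x$ and $b$ depend only on $q$, and $g$ has at most $k$ entries.

Each state has a rank in $\{0,\dots,P\}$, a rate $w(q)\in\{0,\dots,W\}$, and one of five kinds.

- **Choice.** The owner picks an outgoing edge, which has a cost in $\{0,\dots,W\}$. The vector $g$ is unchanged.
- **Cut.** The owner picks $\delta\in[0,f]$, at cost $w(q)\delta$. The length $\delta$ is subtracted from $f$ and appended to $b$.
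- **Merge.** Two specified consecutive pieces are replaced by their sum.
- **Turn.** The cost is $w(q)f$. The next configuration has no pieces. Its entries are the sums of specified disjoint sets of entries of $g$.
- **Goal.** The play stops.

Cuts, merges and turns have one successor state each. Turns decrease the rank, and other moves preserve it. The value $V(q,g)$ is defined as for WTGs.

An **entry state** is the initial state or the successor of a turn; it has no pieces. A **phase** runs from an entry state to the next turn or goal. A cut is **strict** if $0<\delta<f$.

**Lemma 7 (From clocks to intervals).** *From a WTG with time bound $T$ one can build, in time $(|\mathcal G|T)^{O(d)}$, a sweep game with $k=3d+4$, $P=(d+1)T$ and $n\le(|\mathcal G|T)^{O(d)}$. Its initial vector consists of the front $1$ alone. When only strict cuts are allowed, its value is $\mathsf{Val}(\mathcal G)$.*

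*Proof idea.* This is the region construction in other coordinates. A delay that stops before the next relevant instant is a cut, and a delay that reaches it is a turn. See Appendix A. ∎

## 3 Monotonicity and scaling of the Value function in bounded time

We have $V(q,\cdot)=+\infty$ if Min cannot force a goal from $q$ in the finite graph of states. Otherwise she can do so within $n$ moves, and $V(q,\cdot)\le nW$. We delete the states of infinite value, which changes no other value. Let $\Lambda=W(P+1)$.

**Lemma 8 (Shape of the Value function).** *For all configurations $(q,g)$ and $(q,g')$:*

1. *if $g\le g'$, then $V(q,g)\le V(q,g')$;*
2. *$V(q,\lambda g)\ge\lambda V(q,g)$ for $0\le\lambda\le1$;*
3. *$|V(q,g)-V(q,g')|\le\Lambda|g-g'|$.*

*Proof.* Let the owner of a cut announce a fraction $\varphi\in[0,1]$, meaning $\delta=\varphi f$. This does not change the value, and strategies no longer refer to $g$.

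Fix a finite sequence of edges and fractions. Each move acts on the vector by a non-negative linear map that does not increase $|\cdot|$. The lengths paid for in a phase, including its turn, add up to at most its initial front. There are at most $P+1$ phases. Hence the weight is $c+\sum_i\alpha_ig_i$, where $c\ge0$ and $0\le\alpha_i\le\Lambda$ do not depend on $g$. Such functions have all three properties, and suprema and infima preserve them. ∎

Item 3 and the next corollary are counterparts of the Lipschitz theorem and the relaxation of guards in [14]. Items 1 and 2 are what relative errors require: rounding each length down by a factor of at most $1-\eta$ loses at most that factor in value.

**Corollary 9 (Relaxing cuts).** *Allowing only strict cuts does not change the value of the initial configuration in Lemma 7.*

*Proof idea.* Perturb the fractions by summable amounts. See Appendix A. ∎

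As usual, the value of a non-goal configuration is the infimum (for Min) or supremum (for Max), over the moves, of the cost plus the next value. By continuity it is attained. We call a move that attains it **locally optimal**. If Max makes only such moves, the cost paid so far plus the current value never decreases.

## 4 Sampling with a relative error

### 4.1 Zooming in on a phase

Fix a configuration $(q_0,(x,\emptyset,f_0))$ at an entry state, and let $v$ be its value. Fix an integer $N\ge1$. In this subsection and in Appendix B, pieces and fronts are measured in units of $h=f_0/N$, and $V(q,b,f)$ stands for $V(q,(x,hb,hf))$.

In Example 4, sampling fails because Min pays for lengths that she could have made negligible. We therefore forgive her a few units of every length.

**Definition 10.** The **lenient game** $\mathcal M_N$ is the phase starting in $(q_0,\emptyset,N)$, with three changes.

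- Cuts must be integers.
- Cutting $\delta$ from a front $f$ costs $h\,w(q)\min(\delta,(f-n)^+)$. In other words, the last $n$ units are free.
- Play stops on reaching a turn or goal configuration $(q,b,f)$, with final cost $V(q,(b-n)^+,(f-n)^+)$.

This is a min-cost reachability game with at most $n(N+1)^k$ configurations.

**Theorem 11 (Relative error in one phase).** *Let $0<\eta\le\frac12$, let $B\ge\max(2,n,k,\Lambda,1/\eta)$ be an integer, and let $N=B^{32k^2}$. Then*
$$(1-\eta)\,v\le\mathsf{Val}(\mathcal M_N)\le v.$$

**Remark 12.** The number $N$ does not depend on $v$, which may be far smaller than $h$. This is what keeps the algorithm singly exponential. In Example 5, a single grid for the whole game would need $2^T$ points per time unit to see a positive value at all.

Let $A=4nk\Lambda$ and $K=\lceil A/\eta\rceil$. The first lemma below proves the upper bound of Theorem 11, and also the lower bound when $v\ge Kh$. The second covers the remaining case.

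**Lemma 13 (Large values).** *For every $N$, we have $v-Ah\le\mathsf{Val}(\mathcal M_N)\le v$.*

*Proof idea.* Round the total length cut so far at each state, instead of each cut separately. Errors then do not accumulate. See Appendix B.1. ∎

**Lemma 14 (Small values).** *With $N$ as in Theorem 11, if $v<Kh$ then $\mathsf{Val}(\mathcal M_N)\ge(1-\eta)v$.*

*Proof idea.* Max keeps a *shadow* configuration of the original game, starting from the front $(1-\eta)N$. Each positive shadow piece must be matched by an integer piece about $n$ units longer. The shadow thus lags further behind at every cut, and the number of cuts is unbounded.

At certain checkpoints, Max *catches up*: he jumps to the most advanced shadow that still has a high value and fits under the integer pieces. Suppose that two checkpoints look alike. The later shadow is more advanced, so it cannot have been allowed at the earlier checkpoint. The only possible obstruction is that its first piece was too long. Hence that piece has almost caught up.

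Lengths need only be compared up to a factor close to $1$. So the number of types of checkpoints, and with it the additive lag, is polylogarithmic in $N$. The spare $\eta N$ units absorb this lag. See Appendix B.2. ∎

### 4.2 Zooming out

Let $M=\lceil2(P+1)/\epsilon\rceil$ and $\eta=1/M$. Take the least admissible $B$ in Theorem 11, and the corresponding $N$. For $y\in[0,1]$, let $\langle y\rangle$ be the largest element of $\{0\}\cup\{(1-\eta)^j:j\in\mathbb N\}$ that is at most $y$.

For entry states $q$, define $U(q,g)$ by induction on the rank. Consider the lenient game from $(q,\langle g\rangle)$. Its final cost at a goal is $0$. Its final cost at a turn has the form $c+V(q',g')$, where $c$ and $(q',g')$ are the cost and the result of that turn applied to the shortened lengths. Replace this by $c+U(q',g')$, and let $U(q,g)$ be the value of the resulting game.

**Lemma 15.** *If $q$ has rank $r$, then $(1-\eta)^{2r+2}\,V(q,g)\le U(q,g)\le V(q,g)$.*

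*Proof.* Each of the three approximations can only decrease the value. Rounding $g$ loses at most a factor $1-\eta$, by Lemma 8. Passing to the lenient game loses at most another such factor, by Theorem 11.

By induction, each final cost then loses at most a factor $(1-\eta)^{2r}$; there are no turns when $r=0$. All costs are non-negative, so the value also loses at most that factor. ∎

**Lemma 16.** *When $U$ is evaluated at the initial configuration, every positive entry of a rounded vector met in the recursion is at least $(2N)^{-P}$. Every positive value of $U$ met in the recursion is at least $(2N)^{-P-1}$.*

*Proof.* Suppose that the positive entries of $\langle g\rangle$ are at least $\mu$. Then $h=0$ or $h\ge\mu/N$. Each entry of $g'$ is a sum of frozen lengths and multiples of $h$, so the positive entries of $\langle g'\rangle$ are at least $\mu/(2N)$. Initially $\mu=1$, and there are at most $P$ turns. This proves the first claim.

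Unfolding the recursion, each value of $U$ is a finite sum of edge costs and of integer multiples of the various units $h$. This proves the second claim. ∎

### 4.3 Complexity

> **Relative Approximation Algorithm**
>
> **Input:** a WTG $\mathcal G$ with non-negative weights, a time bound $T$ for it, and $0<\epsilon<1$.
>
> **Step 1.** Build the sweep game of Lemma 7.
>
> **Step 2.** Delete the states from which Min cannot force a goal. If the initial state is deleted, return $+\infty$.
>
> **Step 3.** Return $U$ at the initial configuration. Evaluate it recursively, storing the result for each pair $(q,\langle g\rangle)$.

*Proof of Theorem 1.* Correctness follows from Lemma 7, Corollary 9 and Lemma 15, since $(1-\eta)^{2P+2}\ge1-\epsilon$.

By Lemma 16, every rounded entry is $0$ or $(1-\eta)^j$ with $j\le J=\lceil MP\ln(2N)\rceil=B^{O(1)}$. Hence at most $n(J+2)^k$ finite games are solved, each with at most $n(N+1)^k$ configurations. Their costs and values are multiples of $1/(NM^J)$ bounded by $nW$, so they have $B^{O(1)}$ bits. The total time is $B^{O(k^3)}$, where $B\le(|\mathcal G|TW/\epsilon)^{O(d)}$ and $k=O(d)$. ∎

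*Proof of Theorem 2.* Replacing every positive weight by $1$ does not increase the value, and divides it by at most $W$. So assume $W=1$, and take $\epsilon=\frac12$. If the value is positive and finite, then $U>0$. Lemma 16 then gives
$$\mathsf{Val}(\mathcal G)\ge U\ge(2N)^{-P-1}\ge(|\mathcal G|T)^{-O(d^4T)}.$$
The second claim is Example 5. ∎

*Proof of Theorem 3.* The value is $0$ exactly when the algorithm returns $0$ for $\epsilon=\frac12$.

For hardness we use countdown games, as in [11]. Such a game has a graph with positive integer labels, a start vertex and a counter $c\ge1$, all in binary. Player 1 picks a label $j$ of an outgoing edge, not exceeding the counter. Player 2 picks an outgoing edge with that label, and the counter decreases by $j$. Deciding whether Player 1 can force the counter to $0$ is ExpTime-complete [10].

Give Min a location $s$ for each vertex, and Max a location $(s,j)$ for each label $j$ leaving $s$. For each edge $(s,j,s')$, add
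$$s\xrightarrow{y=j,\ x\le c;\ y:=0}(s,j)\xrightarrow{y=0}s'.$$
From each $s$, add two transitions to the goal: one with guard $y=0$ and weight $1$, and one with guard $y=0\wedge x=c$. All other weights are $0$. The time bound is $c$. The value is $0$ if Player 1 wins, and $1$ otherwise.

Finally, [8, Theorem 3 and Proposition 4] turns a two-counter machine into a time-bounded two-clock WTG $\mathcal G$ with non-negative weights, such that $\mathsf{Val}(\mathcal G)\le64$ if and only if the machine does not halt. Let Max choose at time $0$ between reaching the goal for free and entering $\mathcal G$ by a transition of weight $-64$. The new value is $(\mathsf{Val}(\mathcal G)-64)^+$, which is $0$ exactly when the machine does not halt. ∎

Any relative approximation reveals whether the value is $0$. Both lower bounds therefore apply to relative approximation too, for every fixed $\epsilon<1$.

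## Conclusion

In bounded time and with non-negative weights, the Value problem is decidable at threshold $0$, although it is undecidable at threshold $64$. The leading digits of the value can be computed in exponential time, however small the value is.

Our proofs use the time bound to limit the number of phases, and they do not cover games without one. Almost-divergent games with non-negative weights are a natural next case, since they also admit additive approximation. We have not tried to optimise the exponent $d^4$.

## A Proofs of Sections 2 and 3

### A.1 Proof of Lemma 7

**Configurations.** Add a clock $t$ that is never reset. At time $\tau$, each clock, if not reset, takes an integer value at exactly one instant of $(\tau,\tau+1]$. We keep a list of *marks* $\tau<u_1<\dots<u_s=\tau+1$ that includes all these instants. A mark *carries* the clocks that are integers there.

The front is $u_1-\tau$. For $i\ge2$, the length $u_i-u_{i-1}$ is a piece if $u_i$ was created by a cut of the current phase, and is frozen otherwise. Initially there is one mark.

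A state records the location and the numbers of marks, pieces and past turns. For each clock, it also records the index of its mark and its integer value $c$ there. The current value of the clock is $c-1$ if its mark is the last one, and lies in $(c-1,c)$ otherwise. So the state determines which guards hold.

**Moves.** We use three operations.

- Waiting $\delta\in(0,f)$ adds the mark $\tau+\delta+1$. This is a strict cut.
- Waiting exactly $f$ replaces $u_1$ by $u_1+1$, which carries the same clocks with their values increased by $1$. We then erase every mark beyond $\lfloor\tau\rfloor+1$ that carries no clock and is not the last. This is a turn. The instant $\lfloor\tau\rfloor+1$ is known to the state, as it carried $t$ before the turn.
- A transition moves each reset clock to the last mark, with value $1$. We then erase, by merges, every mark of the current phase that carries no clock and is not the last.

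Every delay decomposes uniquely into some turns followed by at most one strict cut. At a choice state, the owner of the location $\ell$ selects a transition, a number of turns, and whether to cut. The selection is offered only if the guard holds afterwards, and it costs the weight of the transition. A chain of auxiliary states of rate $w(\ell)$ then executes it, with the same player owning the cut. This gives a correspondence between moves that preserves owners and costs.

**Size.** At an integer time every mark carries a clock, so there are at most $d+1$ marks. Each turn of the following time unit ends at one of them. Hence a run has at most $P=(d+1)T$ turns, and we need only build states with at most $P$ past turns. The rank is $P$ minus that number.

At any moment there are at most $d+1$ marks up to the next integer time. Beyond it, at most $d+1$ marks come from earlier phases, and at most $d+2$ from the current one. So $k=3d+4$ suffices. Recorded clock values are at most $T+1$, which gives the bounds on $n$ and on the construction time. ∎

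### A.2 Proof of Corollary 9

Describe cuts by fractions, as in Lemma 8. Strict cuts keep all lengths positive, so they correspond to fractions in $(0,1)$.

Changing one fraction by $\zeta$ changes the cost of that cut by at most $W\zeta$, and changes the next vector by at most $2\zeta$ in the norm $|\cdot|$. By the proof of Lemma 8, the weight of a finite play changes by at most $3\Lambda\zeta$.

Fix $\xi>0$ and a strategy of Min in either version of the game. She can follow it in the other version by maintaining two plays along the same path. Whenever the $i$-th fraction ($i\ge1$) is passed from the unrestricted play to the strict one, she moves it into $(0,1)$ by at most $\xi2^{-i}$. The two plays are both infinite, or their weights differ by at most $3\Lambda\xi$. Let $\xi\to0$. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 13

If $h=0$, cuts affect no cost in either game, and the values agree. Assume $h>0$.

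We couple a *dense* play of the original phase with an *integer* play of $\mathcal M_N$ along the same path. Hats denote the integer play. Let $D_q$ and $\hat D_q$ be the total lengths cut so far at state $q$. Cuts can be translated in either direction:

- a dense cut $\delta$ at $q$ becomes $\hat\delta=\lfloor D_q+\delta\rfloor-\lfloor D_q\rfloor$;
- an integer cut $\hat\delta$ becomes $\delta=\min(\hat\delta,f)$, and we speak of an *overflow* if $\hat\delta>f$.

**Lengths.** Before the first overflow, $\hat D_q=\lfloor D_q\rfloor$ for all $q$. Hence the translated cuts are legal and
$$f\le\hat f\le f+n.\tag{1}$$
The first overflow leaves $f=0$ and $\hat f\le n$. Later dense cuts are $0$ and translate to $0$. So (1) always holds.

Each piece is the difference between the fronts at two moments, so corresponding pieces differ by at most $n$. Therefore
$$b-2n\le(\hat b-n)^+\le b,\qquad f-n\le(\hat f-n)^+\le f.$$
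By Lemma 8, the final cost of the integer play lies between $V(q,b,f)-2nk\Lambda h$ and $V(q,b,f)$.

**Costs before the end.** Until the first overflow, the integer play has paid no more than the dense one, since $\hat D_q\le D_q$. From that overflow on, each cut has $\delta=f\ge(\hat f-n)^+$, so this remains true.

Conversely, $D_q\le\hat D_q+1$ always holds, and at most $n$ units of the integer play are free. So the dense play has paid at most $2nWh$ more than the integer one.

**Values.** For $\xi>0$, let Min follow in the dense play a strategy that guarantees $v+\xi$. The phase then ends, and the cost paid plus the value reached is at most $v+\xi$. The integer play thus has weight at most $v+\xi$.

Now let Max make locally optimal moves in the dense play. Either both plays are infinite, or the integer play has weight at least $v-2nWh-2nk\Lambda h\ge v-Ah$. ∎

### B.2 Proof of Lemma 14

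**Parameters.** Put
$$\kappa=\frac{\eta}{2(k+1)},\qquad\gamma=1+\frac\kappa k,\qquad S=nK(3+\log_\gamma N)^k,\qquad C_i=(n+1)(S+3)^i.$$
We have $K\le B^6$ and $k/\kappa\le B^5$. Since $\gamma^{k/\kappa}\ge2$, we get $\log_\gamma N\le B^5\log_2N\le B^{13}$. Hence $S+3\le B^{22k}$, and
$$2(C_k+n)/\eta\le B^{27k^2}\le N.\tag{2}$$

Fix $0<\xi<1$. For $y\ge0$ and $0\le i\le k$, let
$$\psi(y)=\max(y-n,\ \xi y),\qquad\psi_i(y)=\psi(\gamma^{i-k}y).$$
These functions are strictly increasing and convex, and they vanish at $0$. They are therefore superadditive. Since $\gamma^{-k}\ge1-\kappa$,
$$(1-\kappa)y-n\le\psi_0(y)\le\dots\le\psi_k(y)\le y,\qquad\psi_{i-1}(\gamma y)=\psi_i(y).\tag{3}$$

Let $\theta=(1-\eta)v$. We give Max a strategy in $\mathcal M_N$ that guarantees $\theta-\Lambda\xi$. Letting $\xi\to0$ then proves the lemma.

Let $z$ be the cost paid so far in $\mathcal M_N$. Once $z\ge\theta$, Max may play arbitrarily, so we only describe his strategy while $z<\theta$. Every positive cost before the end of the play is at least $h$, and $\theta<Kh$. Hence $z$ takes at most $K$ values during this part of any play.

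**The shadow.** Along with the actual configuration $(q,b,f)$, Max keeps a shadow $(q,a,e)$ with non-negative real entries and $|a|+e=(1-\eta)N$. It is **safe** if
$$z+V(q,a,e)\ge\theta.$$
The initial shadow is safe by items 1 and 2 of Lemma 8. Moves are *copied* as follows.

- Merges and Min's choices are repeated in the shadow. Max's choices are locally optimal for the shadow.
- If Min cuts $\delta$, the shadow cuts $\delta'=\min(e,\psi_0(\delta))$.
- At his own cuts, Max takes a locally optimal $\delta'$ in the shadow. He actually cuts the least integer $\delta\ge0$ with $\psi_0(\delta)\ge\delta'$.

We always have $\delta'\le\psi_0(\delta)$. If the shadow front is still positive after the cut, then (3) gives
$$\delta-\delta'\le\kappa\delta+n+1,\qquad\text{and}\qquad\delta>0\implies\delta'>0.\tag{4}$$
We will maintain the condition
$$e=0\quad\text{or}\quad e\le(1-\kappa)f-n.\tag{5}$$
It implies $e\le\psi_0(f)$, so Max's cuts are legal. It also implies $\delta'\le\min(\delta,(f-n)^+)$, so each actual move costs at least as much as its shadow. Thus, under (5), copying a move preserves safety.

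**Marks and calls.** Each cut creates a *mark*, the right end of the new piece. A merge erases the mark between the two merged pieces. A mark has an actual position and a shadow position, namely the sum of the pieces up to it in each configuration.

Max runs the recursive procedure $\mathrm{Follow}(k)$ below. The *origin* of a call is the pair of positions of the last mark when the call starts, or $(0,0)$ if there is none. Marks created after that moment are its *own*, and the others are *older*.

The *vectors of the call*, $\mathbf b$ and $\mathbf a$, list the successive distances from the origin through its surviving own marks, in actual and in shadow positions respectively. For the outermost call they are $b$ and $a$.

> $\mathrm{Follow}(i)$: Copy moves until one cut has been made. Then repeat the following.
>
> 1. **Checkpoint.** Call a vector $\mathbf a^*$ a *candidate* if $0\le\mathbf a^*\le\psi_i(\mathbf b)$ and replacing $\mathbf a$ by $\mathbf a^*$ gives a safe shadow. In this replacement the origin and the older marks stay fixed, and the front is adjusted and must be non-negative. *Catch up:* replace $\mathbf a$ by a candidate of maximal sum.
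> 2. **Round.** Run $\mathrm{Follow}(i-1)$. Interrupt it, with all its subcalls, as soon as every own mark present at this checkpoint has been erased.

A call that is in a round has a surviving mark created between its start and its latest checkpoint. These marks are distinct for distinct calls. As there are at most $k$ pieces, no cut occurs during $\mathrm{Follow}(0)$. So the recursion is well defined.

**Claim.** At every moment the shadow is safe, (5) holds, and every active call $\mathrm{Follow}(i)$ satisfies:

- **(I1)** $\mathbf a\le\psi_i(\mathbf b)$;
- **(I2)** if $e>0$, then $|\mathbf b|-|\mathbf a|\le i\kappa|\mathbf b|+C_i$.

We argue by induction on time and, at a given moment, by induction on $i$. Safety is preserved by copied moves and by catching up.

By (I1), the current vector is a candidate at each checkpoint. The set of candidates is compact, since $V$ is continuous. So a maximal candidate exists, and catching up never decreases $|\mathbf a|$. In particular, $e$ never increases.

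*Proof of (I1).* Before the first cut the vectors are empty, and that cut has $\delta'\le\psi_0(\delta)$. Catching up preserves (I1) by definition.

During a round, let $\mathbf a',\mathbf b'$ be the vectors of the subcall. Append them to the vectors at the start of the round. Then $\mathbf a$ and $\mathbf b$ arise by summing the same groups of consecutive entries. Since $\mathbf a'\le\psi_{i-1}(\mathbf b')\le\psi_i(\mathbf b')$, superadditivity gives (I1).

*Proof of (I2).* This is trivial before the first cut of the call, so assume that cut has been made. Then $i\ge1$. Assume $e>0$, so that (4) applies to all cuts so far. Define the *excess*
$$E=|\mathbf b|-|\mathbf a|-i\kappa|\mathbf b|.$$
After the first cut, $E\le n+1$. The call's own catch-ups do not increase $E$.

During a round, $E$ exceeds its value at the start of the round by $|\mathbf b'|-|\mathbf a'|-i\kappa|\mathbf b'|$. This is at most $C_{i-1}$ by induction, and it is $0$ if $|\mathbf b'|=0$. Call a completed round *proper* if $|\mathbf b'|>0$.

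The *class* of an integer $y\ge1$ is $\lfloor\log_\gamma y\rfloor$, and $0$ has a separate class. The *type* of a checkpoint consists of $q$, $z$, and the list of classes of the entries of $\mathbf b$. At most $S$ types occur in a play. A checkpoint is a *repeat* if it follows a proper round and has the same type as an earlier checkpoint of the same call.

We show that **at a repeat, $E\le n+C_{i-1}$.** Let $\mathbf a,\mathbf b$ be the vectors at the repeat, before catching up. Let $\mathbf a^\circ,\mathbf b^\circ$ be those at the earlier checkpoint, after catching up. Equality of types gives $\mathbf b\le\gamma\mathbf b^\circ$.

The last round was proper, so $|\mathbf a|>|\mathbf a^\circ|$ by (4). By maximality, $\mathbf a$ was not a candidate at the earlier checkpoint.

The two checkpoints have the same state and the same number of own marks, hence the same number of older marks. During the call, older marks can be erased, but never created or moved. So they are the same at both checkpoints. The cost $z$ is also the same. Substituting $\mathbf a$ at the earlier checkpoint would therefore have produced the present shadow, which is safe. The only remaining reason for $\mathbf a$ not to be a candidate is
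$$\mathbf a\not\le\psi_i(\mathbf b^\circ).$$

Let $\mathbf a',\mathbf b'$ be the vectors of the subcall at the end of the last round. All surviving own marks were created during that round, so $\mathbf a_j=\mathbf a'_j$ and $\mathbf b_j=\mathbf b'_j$ for $j\ge2$. For these indices, (I1) for the subcall and (3) give
$$\mathbf a_j\le\psi_{i-1}(\mathbf b_j)\le\psi_{i-1}(\gamma\mathbf b^\circ_j)=\psi_i(\mathbf b^\circ_j).$$
The violation is therefore in the first entry:
$$\mathbf a_1>\psi_i(\mathbf b_1^\circ)\ge\psi_{i-1}(\mathbf b_1)\ge(1-\kappa)\mathbf b_1-n.$$
Using $\mathbf a'_1\le\mathbf b'_1$ and (I2) for the subcall, we obtain
$$|\mathbf b|-|\mathbf a|\le(\mathbf b_1-\mathbf a_1)+(|\mathbf b'|-|\mathbf a'|)\le\kappa|\mathbf b|+n+(i-1)\kappa|\mathbf b|+C_{i-1}.$$
This is the announced bound on $E$.

Now take any moment, and go back to the latest checkpoint that is a repeat or is the first of the call. There $E\le n+1+C_{i-1}$. The later checkpoints that follow proper rounds have pairwise distinct types. So at most $S$ proper rounds have been completed since, and one more round may be in progress. Hence
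$$E\le n+1+(S+2)\,C_{i-1}\le C_i,$$
which proves (I2).

*Proof of (5).* Suppose $e>0$. By (I2) for the outermost call, and by (2),
$$f-e=\eta N-(|b|-|a|)\ge\eta N-k\kappa N-C_k=\kappa N+\tfrac12\eta N-C_k\ge\kappa f+n.$$
This completes the proof of the claim.

**End of the play.** An infinite play has weight $+\infty$, and a play in which $z$ reaches $\theta$ has weight at least $\theta$. Otherwise, the play stops in some $(q,b,f)$ with a safe shadow $(q,a,e)$. By (I1) and (5),
$$a\le\psi(b)\le(b-n)^++\xi b,\qquad e\le(f-n)^+.$$
Since $h|b|\le1$, Lemma 8 shows that the weight of the play is
$$z+V\big(q,(b-n)^+,(f-n)^+\big)\ \ge\ z+V(q,a,e)-\Lambda\xi\ \ge\ \theta-\Lambda\xi.\qquad∎$$
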